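# High-Dimensional Time Series Classification by Trend: An Elementary Proof of Consistency under Geometric Mixing

Claude

*Autonomous unpublished manuscript*

## Introduction

Many methods for clustering time series presuppose that all the series have the same kind of trend. A large collection should therefore first be sorted into series with constant, linear and nonlinear trend. Feo (2021) does this with a kernel estimator of the trend's first derivative: a test removes the constant trends, and a screening statistic ranks the rest.

The main result of that thesis is its Theorem 2. For series of length $T$, it states that the two errors of the test have probabilities $O(T^{-1/2}\log T)$ and $O(T^{-4/7})$. These rates determine how many series can be classified at once.

This note gives an elementary proof of that theorem, with the better rates $O(T^{-1/2})$ and $O(T^{-9/10})$. As in the thesis, the trend is smooth and the errors are stationary and geometrically strongly mixing, with positive long-run variance and a moment of order greater than four. The statistic is standardized by its null moments, its grid has between $(\log T)^{11}$ and $O(T)$ points, and the alternatives are trends which vary on the interval covered by the grid. Section 1.2 explains why the original statement needs conventions of this kind.

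The idea is to use one short exponential inequality twice. Applied to the errors, it shows that no summand of the statistic is large. Applied to groups of neighbouring summands, it then bounds the statistic itself. No normal approximation or coupling is needed, and the only result on mixing that is quoted is Davydov's covariance inequality.

The first Section presents the setting and earlier work, the second states the results, and the Appendices contain the proofs.

## 1 The proposal

Consider the model
$$Y_t=m(t/T)+\varepsilon_t,\qquad t=1,\dots,T,$$
with unknown trend $m$ and centred errors. Given a kernel $K$, a bandwidth $h$ and $K_h(u)=K(u/h)/h$, the estimator of Feo (2021) is
$$\hat\beta(x)=\frac1{Th^2}\sum_{t=1}^TK_h(t/T-x)(t/T-x)Y_t .$$
On a grid $x_1,\dots,x_k$, with $k=k_T$, the test and screening statistics are
$$\hat I_\beta=\frac{T^{4/7}}{\mu_2^*c(\varepsilon)}\sum_{j=1}^k\hat\beta(x_j)^2,\qquad 
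\hat I_D(x)=\frac1k\sum_{j=1}^k\big[\hat\beta(x)-\hat\beta(x_j)\big]^2,$$
where $\mu_2^*=\int u^2K(u)^2du$ and $c(\varepsilon)$ is the sum of all the autocovariances of the errors. The test compares
$$S_T=\frac{\hat I_\beta-E_0\hat I_\beta}{\sqrt{Var_0\,\hat I_\beta}}\qquad\text{with}\qquad\tau=\sqrt{2\log T}.$$
Here $E_0$ and $Var_0$ are computed under any fixed constant trend, for instance zero, or the true trend when it is constant.

### 1.1 Earlier works

The procedure is due to Feo (2021) and is applied to financial data in Feo et al. (2022). Related quadratic statistics are studied by Degras et al. (2012) and Chen and Wu (2019).

The only earlier argument for the theorem known to me is the one in the thesis. It is brief for two reasons. First, it imports a Berry–Esseen theorem for mixing sequences (Lin and Lu, 1997) and a variance expansion (Francisco-Fernández and Vilar-Fernández, 2001). Second, it treats a single summand of $\hat I_\beta$. The passage to the sum is asserted without proof, and a union bound over the grid would destroy the rate. The proof below uses neither import and treats the whole sum.

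The exponential inequality used here, Proposition 2, is of a known type. For strongly mixing sequences, such bounds are obtained by coupling in Liebscher (1996) and Rio (2000, Chapter 6), and by a Cantor-type blocking in Merlevède et al. (2009). The direct proof given here adapts the nonnegative products of Ville (1939) and Freedman (1975), together with the splitting into residue classes of Hoeffding (1963). Alternating blocks go back to Bernstein; see Lemma 8 of Merlevède et al. (2009). The bound on fourth cumulants in Proposition 1 is also a classical argument; compare Lemma 1 of Andrews (1991).

### 1.2 Considerations on the statement

Three points left implicit in the thesis must be made explicit.

(i) *The moments are those of the null hypothesis.* With the moments of the true law, Chebyshev's inequality would bound the power by $1/(2\log T)$.

(ii) *The grid must grow.* The thesis writes $k_T=O(T)$ and uses $k_T=0.3T$. An upper bound alone is not enough. For $k=1$, zero trend and Gaussian white noise, the rejection probability is
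$$P\big(\chi^2_1>1+2\sqrt{\log T}\big)=e^{-(1+o(1))\sqrt{\log T}},$$
which decays more slowly than any power of $T$. The range allowed below includes every grid size of exact order $T$.

(iii) *The trend must vary where it is examined.* If $m$ is constant on a neighbourhood of the interval covered by the grid, the statistic eventually has a null law. For a grid spanning $(h,1-h)$, every nonconstant smooth trend is covered below.

## 2 Theoretical results

### 2.1 Assumptions

For two $\sigma$-algebras let
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,$$
and let $\alpha(d)=\alpha\big(\sigma(\varepsilon_t:t\le0),\sigma(\varepsilon_t:t\ge d)\big)$.

**(B1)** $K$ is symmetric, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$, with $\mu_2=\int u^2K(u)du\neq0$. The trend $m$ is continuously differentiable on $[0,1]$.

**(B2)** $h=O(T^{-1/7})$ and $Th^4\to\infty$.

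**(B3)** $E\varepsilon_t=0$ and $Cov(\varepsilon_t,\varepsilon_{t+d})=\gamma(d)$, with $\sum_d|d\,\gamma(d)|<\infty$.

**(B4)** The errors are strictly stationary, $c(\varepsilon)>0$, $E|\varepsilon_t|^r<\infty$ for some $r>4$, and $\alpha(d)\le c_1e^{-c_2d}$ with $c_1,c_2>0$.

**(B5)** The points $x_1<\dots<x_k$ are equally spaced in $[h,1-h]$, with $(\log T)^{11}\le k=O(T)$. The points $x_1$ and $x_k$ converge to the endpoints of an interval $J$ of positive length.

Conditions (B1)–(B4) come from Theorem 2 of the thesis, with the smoothness and nondegeneracy it uses tacitly written out. Throughout, $T$ is large, and $c,C$ are positive constants which may change from line to line. By (B2),
$$Th^2\ge T^{1/2},\qquad Th^3\ge T^{1/4}.\tag{2.1}$$

### 2.2 Properties of the Beta Estimator

Put $n=Th$, $L(u)=uK(u)$ and $w_t(x)=n^{-1/2}L\big((t-Tx)/n\big)$. Then
$$\sqrt{Th^3}\,\hat\beta(x)=b(x)+N(x),\qquad b(x)=\sum_tw_t(x)m(t/T),\qquad N(x)=\sum_tw_t(x)\varepsilon_t.$$
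Proposition 1 collects the moments. Its last formula shows that the squares of the noise terms are nonnegatively correlated, up to a small error.

**Proposition 1.** *Under (B1)–(B3), uniformly in $x,x'\in[h,1-h]$,*
$$E\hat\beta(x)=\mu_2m'(x)+o(1),\qquad\text{and }\ b(x)=O(n^{-1/2})\ \text{ if $m$ is constant},\tag{2.2}$$
$$Cov\big(N(x),N(x')\big)=\mu_2^*c(\varepsilon)+O\big(1/n+|x-x'|/h\big).\tag{2.3}$$
*If (B4) also holds, then*
$$Cov\big(N(x)^2,N(x')^2\big)=2\,Cov\big(N(x),N(x')\big)^2+O(1/n).\tag{2.4}$$

Proposition 2 is the exponential inequality, and Proposition 3 is its first application.

**Proposition 2.** *Let $X_1,\dots,X_M$ be centred and square integrable. Let $q\ge1$ be an integer, and suppose that $\alpha\big(\sigma(X_j:j\le i-q),\sigma(X_i)\big)\le\alpha$ for every $i$. Then, for $a,u\ge0$,*
$$P\Big(\sum_iX_i>qu+\frac{e^a}2\sum_iEX_i^2,\ \ \max_iX_i\le a\Big)\le qe^{-u}+Me^a\alpha .$$

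**Proposition 3.** *Under (B1)–(B4) there is a constant $C_0$ such that, for any set $\mathcal X$ of $O(T)$ points of $[h,1-h]$ and uniformly in $y\ge1$,*
$$P\Big(\max_{x\in\mathcal X}|N(x)|>C_0\,y\log^2T\Big)=O\Big(\frac1{y^4Th^2}+\frac1T\Big).$$

The three proofs are in the first Appendix.

### 2.3 Error bounds for the Test and Screening Statistics

The first theorem is Theorem 2 of Feo (2021), read as in Section 1.2, with both rates improved.

**Theorem 1.** *Under (B1)–(B5),*
$$P\big(S_T>\sqrt{2\log T}\big)=O(T^{-1/2})\qquad\text{if $m$ is constant,}$$
$$P\big(S_T\le\sqrt{2\log T}\big)=O(T^{-9/10})\qquad\text{if $m$ is not constant on $J$.}$$

The screening stage requires only a few more lines. Fix $x\in(0,1)$ and let
$$c^*=\frac{\mu_2^2}{|J|}\int_J\big[m'(x)-m'(v)\big]^2dv .$$
This number is zero if $m$ is linear, and positive if $m$ is not linear on $J$.

**Theorem 2.** *Under (B1)–(B3) and (B5), for fixed $\eta>0$,*
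$$P\big(\hat I_D(x)>\eta\big)=O\big(1/(Th^3)\big)\qquad\text{if $m$ is linear,}$$
$$P\big(\hat I_D(x)\le\eta\big)=O\big(1/(Th^3)\big)\qquad\text{if }\eta<c^*.$$
*If (B4) also holds, both probabilities are $O(T^{-9/10})$.*

For $h\asymp T^{-1/7}$, the order used in the proofs of the thesis, $1/(Th^3)\asymp T^{-4/7}$. This recovers Theorem 3 of Feo (2021). Both theorems are proved in the second Appendix.

**Remark 1.** Like the original theorem, Theorem 1 concerns exact moments. It does not address their estimation, or the chi-squared cutoff used in the algorithm of the thesis.

### 2.4 Consistency in High-Dimensionality

Consider $p$ series, not necessarily independent, with a common kernel and grid. Compute $E_0$ and $Var_0$ under the zero trend. Suppose that (B1)–(B5) hold uniformly, in the following sense:

- the bandwidths satisfy (B2) uniformly, and $r,c_1,c_2$ are common to all the series;
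- the $r$th moments are bounded and the long-run variances are bounded away from zero;
- the trends $m_i$ and their derivatives are uniformly bounded and equicontinuous;
- $\int_J(m_i')^2$ is bounded away from zero over the nonconstant trends, and so is $c_i^*$ over the nonlinear ones.

The constants in the proofs are then common to all the series. Take $\eta$ to be half a positive lower bound for the $c_i^*$ of the nonlinear trends. By Boole's inequality, with probability $1-O(pT^{-1/2})$ the test selects exactly the constant trends, and $\hat I_D$ ranks every nonlinear trend above every linear one. The two stages are therefore consistent for $p=o(T^{1/2})$, which includes the range $p=o(T^{1/2}/\log T)$ of the thesis.

### 2.5 Extensions

Remark 2 of Feo (2021) suggests that a finer approximation might allow more series. A different grouping of the summands is enough.

**Remark 2.** Under (B1)–(B5) with $h\asymp T^{-1/7}$, the first bound of Theorem 1 improves to $O(T^{-5/7})$. If the bandwidths in Section 2.4 are uniformly of this order, consistency therefore holds for $p=o(T^{5/7})$. The proof is at the end of the Appendices.

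## Conclusions

Under (B1)–(B5), the error bounds for the trend test follow from a covariance calculation and one elementary inequality. The exponent $1/2$ in Theorem 1 arises from separating odd and even groups of summands, so no Berry–Esseen rate is involved. The effect of estimating the null moments remains to be studied.

## Appendices

### Proof of Propositions 1, 2 and 3

**Proof of Proposition 1.** The function $L$ is odd, Lipschitz and zero outside $(-1,1)$. Hence $w_t(x)=0$ unless $|t-Tx|<n$, sums over $t$ may be taken over $\mathbb Z$, and
$$\max_t|w_t(x)|\le Cn^{-1/2},\qquad\sum_t|w_t(x)|\le Cn^{1/2}.\tag{1}$$
A Riemann sum of mesh $1/n$ for a Lipschitz function supported in $[-1,1]$ has error $O(1/n)$. Therefore
$$b(x)=\sqrt n\int_{-1}^1L(u)m(x+hu)\,du+O(n^{-1/2}),\qquad\sum_tw_t(x)^2=\mu_2^*+O(1/n).$$
Since $\int L=0$, the integral vanishes for constant $m$. In general it equals $h[\mu_2m'(x)+o(1)]$, by uniform continuity of $m'$. As $E\hat\beta(x)=b(x)/(h\sqrt n)$ and $nh\to\infty$, (2.2) follows.

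Next,
$$Cov\big(N(x),N(x')\big)=\sum_d\gamma(d)\sum_tw_t(x)w_{t+d}(x'),$$
and $|w_{t+d}(x')-w_t(x)|\le Cn^{-1/2}\big(|d|/n+|x-x'|/h\big)$. Replacing $w_{t+d}(x')$ by $w_t(x)$ and using (1) and (B3) gives (2.3).

For (2.4), recall Davydov's inequality (Doukhan, 1994, Section 1.2.2): if $1/s+1/s'<1$, then
$$|Cov(F,F')|\le8\,\alpha\big(\sigma(F),\sigma(F')\big)^{1-1/s-1/s'}\|F\|_s\|F'\|_{s'}.$$
The cumulant $\mathrm{cum}(t_1,\dots,t_4)$ is $E\varepsilon_{t_1}\varepsilon_{t_2}\varepsilon_{t_3}\varepsilon_{t_4}$ minus the three products of covariances obtained by pairing the indices. Order the indices and cut them at their largest consecutive gap $g$. Let $F$ and $F'$ be the products of the errors on the two sides.

If the cut leaves one index alone, then $EF\,EF'=0$. Otherwise $EF\,EF'$ is the one pairing which does not cross the cut. In both cases the cumulant is $Cov(F,F')$ minus pairings which each contain a covariance across the cut. Davydov's and Hölder's inequalities thus give
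$$|\mathrm{cum}(t_1,\dots,t_4)|\le Ce^{-c_2(1-4/r)g}.$$
For fixed $t_1$, at most $(6g+1)^3$ quadruples have largest gap $g$, so $\sum_{t_2,t_3,t_4}|\mathrm{cum}(t_1,\dots,t_4)|\le C$. By multilinearity, the remainder in (2.4) equals
$$\sum_{t_1,\dots,t_4}w_{t_1}(x)w_{t_2}(x)w_{t_3}(x')w_{t_4}(x')\,\mathrm{cum}(t_1,\dots,t_4),$$
which is $O(n^{1/2}n^{-3/2})$ by (1). □

**Proof of Proposition 2.** Put
$$\xi_i=\mathbf 1\{X_i\le a\}\exp\big(X_i-e^aEX_i^2/2\big).$$
Then $0\le\xi_i\le e^a$. Also $E\xi_i\le1$, because $e^z\mathbf 1\{z\le a\}\le1+z+e^az^2/2$ for all real $z$. On the event in the statement, $\prod_i\xi_i>e^{qu}$, so the product over some residue class modulo $q$ exceeds $B=e^u$.

Fix a class and relabel its factors, in order, as $\xi_1,\dots,\xi_l$. Let $\Pi_0=1$, $\Pi_i=\xi_1\cdots\xi_i$ and $H_i=\Pi_{i-1}\mathbf 1\{\Pi_{i-1}\le B\}$. Then
$$\min(\Pi_i,B)\le\min(\Pi_{i-1},B)+H_i(\xi_i-1),$$
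since the right side is $\Pi_i$ when $\Pi_{i-1}\le B$, and is $B$ otherwise. Moreover,
$$E\,H_i(\xi_i-1)\le Cov(H_i,\xi_i)=\int_0^B\!\!\int_0^{e^a}Cov\big(\mathbf 1\{H_i>s\},\mathbf 1\{\xi_i>t\}\big)\,dt\,ds\le Be^a\alpha .$$
Summing over $i$ gives
$$B\,P(\Pi_l>B)\le E\min(\Pi_l,B)\le1+lBe^a\alpha.$$
Divide by $B$ and add over the $q$ classes. □

**Proof of Proposition 3.** By Markov's inequality, the event $A=\{\max_{1\le t\le T}|\varepsilon_t|\le y\sqrt n\}$ fails with probability at most
$$\frac{T\,E\varepsilon_1^4}{y^4n^2}=\frac{E\varepsilon_1^4}{y^4Th^2}.$$
Fix $x$ and a sign, and let $X_t=\pm w_t(x)\varepsilon_t/y$. Then $\sum_tEX_t^2\le C$, and $X_t\le a=\max|L|$ on $A$. Proposition 2, with $u=3\log T$, $q=\lceil u/c_2\rceil$ and $\alpha=c_1T^{-3}$, gives
$$P\big(\{\pm N(x)>C_0\,y\log^2T\}\cap A\big)=O(T^{-2})$$
for a suitable $C_0$. Add over both signs and the $O(T)$ points. □

### Proof of Theorems 1 and 2

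Write $N_j=N(x_j)$ and
$$Q=\sum_j\big(b(x_j)+N_j\big)^2,\qquad R=\sum_jN_j^2,\qquad V=Var\,R,\qquad\kappa=1+kh.$$
Since $\hat I_\beta$ is a positive multiple of $Q$, one has $S_T=(Q-E_0Q)/\sqrt{Var_0\,Q}$.

**Proof of Theorem 1.**

*Step 1: the variance.* By (2.3) there is $\theta>0$ such that $Cov(N_j,N_l)\ge\mu_2^*c(\varepsilon)/2$ whenever $|x_j-x_l|\le\theta h$. The grid spacing is of exact order $1/k$, so there are at least $ck\kappa$ such pairs $(j,l)$, counting $j=l$. Summing (2.4) gives $V\ge ck\kappa-Ck^2/n$. By (2.1), $k^2/n\le k\kappa T^{-1/2}$, and hence
$$V\ge ck\kappa,\qquad k^2/n\le CT^{-1/2}V.\tag{2}$$

*Step 2: the noise.* Cover $[0,1]$ by $O(1/h)$ consecutive half-open cells of length $3h$. Let $U_i$ be the sum of the $N_j^2$ with $x_j$ in the $i$th cell; it has at most $C\kappa$ terms. Put
$$X_i=\tau(U_i-EU_i)/\sqrt V,\qquad\text{so that}\qquad\sum_iX_i=\tau(R-ER)/\sqrt V .$$
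Let $G=\{\max_j|N_j|\le C_0\log^2T\}$. Proposition 3 with $y=1$ gives $P(G^c)=O(1/(Th^2))=O(T^{-1/2})$. The inputs of Proposition 2 are as follows.

- Nonadjacent cells involve errors more than $3n-2n=n$ time units apart. So one may take $q=2$ and $\alpha=c_1e^{-c_2n}$.
- By (2.4), $Cov(N_j^2,N_l^2)\ge-C/n$ for every pair. Discarding the pairs which lie in different cells gives $\sum_iVar\,U_i\le V+Ck^2/n$. By (2), $\sum_iEX_i^2\le\tau^2(1+CT^{-1/2})$.
- On $G$, by (2), (B2) and (B5),
$$X_i\le\frac{C\tau\kappa\log^4T}{\sqrt{k\kappa}}\le C(\log T)^{9/2}\sqrt{1/k+h}\le\frac C{\log T}=:a.$$

Thus $\frac{e^a}2\sum_iEX_i^2\le\log T+C$. Apply Proposition 2 with $u=\frac12\log T-C'$, where the constant $C'$ is large enough. The result is
$$P\Big(\Big\{\sum_iX_i>2\log T-1\Big\}\cap G\Big)\le2e^{-u}+Ch^{-1}e^{-c_2n}=O(T^{-1/2}).\tag{3}$$

*Step 3: constant trend.* Under any fixed constant trend, (2.2) and (2) give
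$$|Q-R|\le Cn^{-1/2}\sum_j(1+|N_j|)\le CT^{-1/4}\sqrt V\cdot\frac1k\sum_j(1+|N_j|).$$
The last average is bounded in $L^2$ by (2.3). Therefore
$$E_0Q=ER+O\big(T^{-1/4}\sqrt V\big),\qquad\sqrt{Var_0\,Q}=\sqrt V\,\big(1+O(T^{-1/4})\big).\tag{4}$$
On $G$ the same average is $O(\log^2T)$. So, on $G$, the inequality $S_T>\tau$ implies
$$(R-ER)/\sqrt V>\tau-CT^{-1/4}\log^2T,$$
and hence $\sum_iX_i>2\log T-1$. The first claim follows from (3) and the bound on $P(G^c)$.

*Step 4: nonconstant trend.* Proposition 1 gives $ER=O(k)$ and $V=O(k^2)$. By (4), $S_T\le\tau$ therefore implies $Q/k\le C\tau$. On the other hand, (2.2) and (2.1) give
$$\frac1k\sum_jb(x_j)^2=Th^3\Big(\frac{\mu_2^2}{|J|}\int_J(m')^2+o(1)\Big)\ge cT^{1/4}.$$
By Proposition 3 with $y=T^{1/10}$, one has $\max_j|N_j|\le C_0T^{1/10}\log^2T$ except on an event of probability $O(T^{-9/10})$. Outside that event, the triangle inequality yields
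$$\sqrt{Q/k}\ge cT^{1/8}-C_0T^{1/10}\log^2T,$$
which is incompatible with $Q/k\le C\tau$ for large $T$. □

**Proof of Theorem 2.** By (2.2) and the triangle inequality in $\mathbb R^k$,
$$\Big|\sqrt{\hat I_D(x)}-\sqrt{c^*}\Big|\le o(1)+W,\qquad W^2=\frac1{Th^3}\cdot\frac1k\sum_j\big(N(x)-N_j\big)^2,$$
where the $o(1)$ term is deterministic. Each of the two events in the statement thus forces $W$ to exceed a positive constant. By (2.3), $EW^2=O(1/(Th^3))$, and Markov's inequality gives the first two bounds.

Under (B4), Proposition 3 with $y=T^{1/10}$ and (2.1) give $W\le CT^{1/10-1/8}\log^2T=o(1)$, except on an event of probability $O(T^{-9/10})$. □

**Proof of Remark 2.** In Step 2 use $X_i'=X_i+X_{i+1}+X_{i+2}$, with $X_i=0$ outside the range of the cells, so that $\sum_iX_i'=3\sum_iX_i$. Proposition 2 applies with $q=4$, the same $\alpha$, and $3a$ in place of $a$.

Each pair $(j,l)$ occurs in at most three of the $X_i'$, and $Cov(N_j^2,N_l^2)\ge-C/n$. Hence $\sum_iE(X_i')^2\le3\tau^2(1+CT^{-1/2})$. The event in (3) requires $\sum_iX_i'>6\log T-3$, so one may take $4u=3\log T-C'$. Its probability is therefore $O(T^{-3/4})$. For $h\asymp T^{-1/7}$ one has $P(G^c)=O(T^{-5/7})$, and Step 3 is unchanged. □
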